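# Bisimulation Invariance and Backwards Modalities over Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether backwards modalities let the modal $\mu$-calculus say anything new about the *forward* behaviour of a pushdown system. They do not if they range over all configurations, and they do if they range over the reachable configurations only. In both settings the Janin–Walukiewicz theorem fails, and backwards modalities do not restore it. We give a computable family of MSO sentences, all bisimulation-invariant over pushdown graphs, whose satisfiability over these graphs is undecidable. For every $k$, the family contains a sentence whose pushdown model-checking problem is $k$-EXPSPACE-hard.

## 1 Introduction

Hague and Ong [6] compute the denotation of a $\mu$-calculus formula with backwards modalities over a pushdown system. Such a formula may distinguish bisimilar systems. Suppose that it never does. Can its backwards modalities then be removed?

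Over arbitrary graphs they can, since Janin and Walukiewicz [8] showed that every bisimulation-invariant sentence of monadic second-order logic (MSO) is equivalent to a forward $\mu$-calculus formula. Their theorem also holds over regular trees [7], over several classes of finite graphs [1], and over all finite graphs [3]. A two-way analogue holds over finite graphs for parameter-free monadic fixed point logic [13]. For first-order logic, restricting the class of graphs can create new invariant properties [4]. Pushdown graphs do not appear to have been considered.

The table compares the bisimulation-invariant properties definable in the forward calculus $\mathsf L_\mu$, in the calculus $\overline{\mathsf L}_\mu$ with backwards modalities, and in MSO.

| Class of graphs | Invariant properties |
|---|---|
| all graphs [8], finite graphs [3] | $\mathsf L_\mu=\overline{\mathsf L}_\mu=\mathrm{MSO}$ |
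| pushdown systems, all configurations | $\mathsf L_\mu=\overline{\mathsf L}_\mu\subsetneq\mathrm{MSO}$ |
| pushdown systems, reachable configurations | $\mathsf L_\mu\subsetneq\overline{\mathsf L}_\mu\subsetneq\mathrm{MSO}$ |

We prove the last two rows. The separations from MSO follow from our main result, Theorem 3. We write finite acyclic graphs into the behaviour of pushdown systems in such a way that MSO can read them back from *every* bisimilar pushdown graph. Consequently, no logic with decidable pushdown satisfiability captures invariant MSO effectively. No logic with $k$-EXPTIME model checking, for a fixed $k$, captures it at all.

## 2 Preliminaries

A *graph* is directed, has an initial vertex, and is labelled by finitely many propositions. A *path* follows edges forwards, whereas a *walk* may use them in either direction. Connectedness, components and the distance $\mathrm{dist}$ refer to walks. A set of vertices is identified with the subgraph it induces.

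We refer to [6] for the semantics of $\overline{\mathsf L}_\mu$, in which $\overline\Box$ and $\overline\Diamond$ quantify over predecessors. Formulas are evaluated at the initial vertex. They translate into MSO, which quantifies over vertices and sets of vertices. *Bisimulation* has its usual forward meaning. A *two-way* bisimulation also matches predecessors, and preserves $\overline{\mathsf L}_\mu$. A sentence is *invariant* over a class if it does not distinguish bisimilar members of that class.

A *pushdown system* has control states $\mathcal P$, a stack alphabet $\Sigma$, and commands $p\,a\to p'\,w$ with $|w|\le2$. Commands keep the symbol $\bot$ at the bottom of the stack and put it nowhere else. We are also given an initial configuration, and a regular set of configurations for each proposition. In all systems that we construct, the propositions depend only on the control state.

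The *full graph* of the system contains all configurations, as in [6]. A *pushdown graph* is the restriction of a full graph to a regular set. The *reachable graph* is the restriction to the configurations reachable from the initial one. This set is regular, with a nondeterministic automaton computable in polynomial time [5]. Pushdown graphs have bounded degree.

We write the configuration $\langle p,a\alpha\rangle$ as $v=(q,\alpha)$, with *head* $q=(p,a)\in H=\mathcal P\times\Sigma$, *tail* $\alpha$ and *height* $|v|=|\alpha|$. An edge adds or removes at most one letter at the left end of the tail, and leaves the rest unchanged. Hence a pushdown graph is MSO-definable in $|H|$ copies of the tree $\Sigma^*$, where the ancestors of a word are its suffixes. We use two standard consequences of Rabin's theory of tree automata (see [16]).

* **(R1)** A nonempty MSO-definable set of labelled $k$-ary trees contains a regular tree. In particular, if an MSO formula is satisfied in a pushdown graph by some sets of vertices, then it is satisfied by regular sets.
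* **(R2)** Let $I,J$ be sets of suffixes of $\alpha$. Encode $(\alpha,I,J)$ as the word $\alpha\#$, with flags on the positions where members of $I$ and of $J$ begin. A property of such triples that is MSO-definable in the tree $\Sigma^*$ has a regular set of codes.

The *cone* of $\alpha$ is the set of vertices whose tails have $\alpha$ as a suffix. A walk can leave it only by going below height $|\alpha|$. So a connected set whose heights differ by at most $r$ has at most $f(r)=|H|(|\Sigma|+1)^r$ elements.

Fix a morphism $\eta$ from $\Sigma^*$ to a finite monoid $M$ that recognises, for each head $q$, the set of $\alpha$ such that $(q,\alpha)$ is a vertex. If $\eta(\alpha)=\eta(\alpha')$, then $(q,\beta\alpha)\mapsto(q,\beta\alpha')$ is an isomorphism between the two cones, ignoring propositions. This is the finiteness of cone types familiar from Muller and Schupp [12]. Put $\lambda=|H||M|$. A walk *rises* by $h$ if it ends $h$ higher than it starts.

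**Lemma 1 (Pumping).** *Let $G$ be a pushdown graph.*

1. *If a walk rises by at least $\lambda$, its component is infinite. If the walk is a path, an infinite path starts at one of its vertices. If it is a reversed path, an infinite backwards path does.*
2. *The finite components of $G$ have bounded size.*
3. *If $G$ has arbitrarily long paths, it has an infinite path or an infinite backwards path.*

*Proof.* For each height from that of the start to that of the end, take the last vertex of the walk with this height. From this vertex on, the walk stays in the cone of its tail. There are more than $\lambda$ such vertices, so two of them have the form $(q,\alpha)$ and $(q,\beta\alpha)$ with $\beta\ne\varepsilon$ and $\eta(\beta\alpha)=\eta(\alpha)$. For every $i$, a cone isomorphism carries the segment between them to a walk from $(q,\beta^i\alpha)$ to $(q,\beta^{i+1}\alpha)$ with the same edge directions. Concatenating these walks proves (1).

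It follows that a finite component has at most $f(\lambda)$ vertices, which proves (2). For (3), a path with $f(\lambda)$ edges either contains a cycle or has two vertices whose heights differ by more than $\lambda$. In the second case (1) applies to a segment or to its reversal. ∎

## 3 Backwards Modalities

We begin with full graphs. The reduction to regular trees in the next proof follows Hirsch [7].

**Theorem 1.** *Every formula of $\overline{\mathsf L}_\mu$ that is invariant over full graphs is equivalent over them to a formula of $\mathsf L_\mu$.*

*Proof.* Let $\varphi$ be such a formula. An *oriented tree* is a rooted tree in which each edge points up or down. For an oriented tree $W$, let $W^+$ be the part reachable from the root. We claim that $W$ and $W^+$ agree on $\varphi$ whenever $W$ has bounded degree.

Otherwise (R1) gives a regular counterexample $W$, and $W^+$ is regular too. Every regular oriented tree is the component of the initial configuration in some full graph. To see this, take the types of subtrees as control states. If the $i$th child of a node of type $p$ has type $p'$, add

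* the commands $p\,a\to p'\,(p,i)\,a$ for all $a$, if the edge points down;
* the command $p'\,(p,i)\to p\,\varepsilon$, if it points up.

Start from the type of the root with stack $\bot$. The neighbours of the configuration recording a node are then exactly those recording its parent and children. The full graphs obtained from $W$ and $W^+$ are bisimilar and disagree on $\varphi$. This contradiction proves the claim.

Now let $G$ be a full graph, and let $W$ be the oriented tree of walks from its initial vertex. Then $W$ is two-way bisimilar to $G$, and $W^+$ is the usual unfolding of $G$. Let $\widehat G$ be this unfolding with every subtree duplicated infinitely often. It is two-way bisimilar to $W^+$. Hence $G\models\varphi$ iff $\widehat G\models\varphi$. By [8, Lemma 12], for every MSO sentence $\varphi$ there is a formula of $\mathsf L_\mu$ that holds in a graph $G$ exactly when $\widehat G\models\varphi$. ∎

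The proof depends on unreachable predecessors. Without them, backwards modalities express bounded liveness, which is called promptness in [10]. Our formula exploits the interplay of infinite futures and pasts that destroys the finite model property of logics with converse [15].

**Theorem 2.** *The formula*
$$\chi=\nu Y.\big(\Box Y\wedge\mu Z.(g\vee\Box Z)\wedge\mu Z.(g\vee\overline\Box Z)\big)$$
*holds in a reachable graph iff the paths avoiding $g$ have bounded length. It is invariant over reachable graphs, but is not equivalent over them to any formula of $\mathsf L_\mu$.*

*Proof.* As every vertex is reachable, $\chi$ says that the set of vertices satisfying $\neg g$ contains no infinite path and no infinite backwards path. This set is regular, so Lemma 1(3) gives the first statement. The resulting property depends only on the label sequences of paths from the initial vertex, and is therefore invariant.

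Let $\chi_0\in\mathsf L_\mu$ be $\chi$ without its last conjunct. Consider the commands
$$p\,c\to p\,ac,\qquad p\,c\to r\,c,\qquad r\,a\to r\,\varepsilon,\qquad r\,\bot\to p\,\bot\qquad(c\in\{a,\bot\}),$$
with initial configuration $\langle p,\bot\rangle$ and with $g$ true exactly in state $p$. The reachable graph satisfies $\chi_0\wedge\neg\chi$.

Suppose that $\chi$ is equivalent to $\varphi\in\mathsf L_\mu$. Then $\chi_0\wedge\neg\varphi$ is satisfiable, so it has a finite model [9], all of whose vertices we may assume reachable. This model is the reachable graph of a system that never uses its stack. But on a finite graph $\chi_0$ implies $\chi$, which is a contradiction. ∎

## 4 The Translation

We now show that MSO defines many more invariant properties. We use three propositions $s,m_0,m_1$. A *marker* is a vertex satisfying $m_0$ or $m_1$. A vertex $x$ is *terminating* if no infinite path starts there, and $T(x)$ denotes the set of vertices reachable from it. In a pushdown graph, $T(x)$ is finite when $x$ is terminating, by König's lemma. A *source* is a terminating vertex that satisfies $s$ and is reachable from the initial vertex.

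A *dag* is a structure $A=(\{1,\dots,d\},E)$ with $d\ge1$ and with $i<j$ for all $(i,j)\in E$. We represent its vertices by widely separated time scales at which markers are seen. Encoding structure in asymptotic behaviour is also the idea behind the undecidability of MSO+U [2], although the encoding there is different.

**Definition 1 (Display).** A source $x$ *$N$-displays* $A$ if the set of lengths of paths from $x$ to markers is a union of nonempty finite sets $D_1,\dots,D_d$ such that the following hold.

* **(D1)** $\min D_{i+1}>N(1+\max D_i)$ for all $i<d$.
* **(D2)** For no $i$ do both $m_0$ and $m_1$ occur at the ends of paths from $x$ with lengths in $D_i$.
* **(D3)** For $i<j$, we have $(i,j)\in E$ iff some path from $x$ is at a marker after $\ell$ steps and again after $\ell'$ steps, with $\ell\in D_i$ and $\ell'\in D_j$.

A graph *displays* $A$ if, for every $N\ge1$, some source $N$-displays $A$.

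A bisimulation matches each source with a source whose paths have the same label sequences. So bisimilar graphs display the same dags.

**Theorem 3.** *From an MSO sentence $\psi$ over the signature $\{E\}$ one can compute an MSO sentence $\psi^*$ that holds in a pushdown graph iff the graph displays a model of $\psi$. In particular, $\psi^*$ is invariant over all pushdown graphs.*

Definition 1 compares the lengths of different paths, which MSO cannot do directly. However, a terminating computation must pop its stack at a roughly constant rate. Markers seen on different time scales therefore lie in different regions of the graph, and MSO can guess these regions.

**Definition 2 (Certificate).** Let $x$ be a source such that $T(x)$ contains a marker, and let $S$ be a set of vertices containing all markers of $T(x)$. Partition these markers into *groups* according to their components in $S$. The pair $(x,S)$ is an *$N$-certificate* if the following hold.

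* **(C1)** In no group do both $m_0$ and $m_1$ occur.
* **(C2)** Each marker of $T(x)$ is at distance greater than $N$ from every vertex of $S$ outside its own component.

The *graph of the certificate* has the groups as vertices. It has an edge from $B$ to $B'\ne B$ if some path leads from a member of $B$ to a member of $B'$.

Introduce a binary predicate $\mathit{far}$. For a sentence $\theta$ using it, let $\theta_N$ be $\theta$ with $\mathit{far}(y,z)$ read as $\mathrm{dist}(y,z)>N$. The next lemma removes this predicate. It adapts the alternating-colour technique of Kupferman, Piterman and Vardi [10] from words to pushdown graphs, using the standard cover of a tree by overlapping bands.

**Lemma 2 (Distance).** *From an MSO sentence $\theta$ in which $\mathit{far}$ occurs only positively, one can compute an MSO sentence $\theta_\infty$, without $\mathit{far}$, that holds in a pushdown graph iff $\theta_N$ holds for all $N\ge1$.*

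*Proof.* Call a pair of sets $(C_0,C_1)$ *admissible* if all components of $C_0$ and of $C_1$ are finite. This is expressible in MSO. Indeed, a component is infinite iff it contains a connected set $X$ in which, ignoring loops, one vertex has exactly one neighbour in $X$ and all others have exactly two. No finite set has this form, while in an infinite component König's lemma supplies a geodesic ray, which does.

Let $\theta[C_0,C_1]$ be $\theta$ with $\mathit{far}(y,z)$ read as "no component of $C_0$ or of $C_1$ contains both $y$ and $z$". Let $\theta_\infty$ say that $\theta[C_0,C_1]$ holds for all admissible pairs.

Assume $\theta_\infty$. Given $N$, take
$$C_0=\{v:|v|\not\equiv0 \pmod{4N}\},\qquad C_1=\{v:|v|\not\equiv2N \pmod{4N}\}.$$
Each component has bounded height, so the pair is admissible. A walk of length at most $N$ lies entirely in $C_0$ or entirely in $C_1$. Hence vertices that are far in the new sense are at distance greater than $N$, and $\theta_N$ follows by positivity.

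Conversely, assume that $\theta_\infty$ fails. By (R1), $\theta[C_0,C_1]$ fails for a regular admissible pair. By Lemma 1(2), the components of these two sets have at most $N$ vertices, for some $N\ge1$. Vertices at distance greater than $N$ are then far in the new sense. By positivity, $\theta_N$ fails. ∎

Given $\psi$, let $\theta$ say that there is a certificate whose graph satisfies $\psi$, with (C2) written using $\mathit{far}$. To evaluate $\psi$, let its variables range over markers of $T(x)$ and over unions of groups, and read equality as membership of the same group. The predicate $\mathit{far}$ occurs only in (C2), and positively. We define $\psi^*=\theta_\infty$.

## 5 Termination

Below a terminating vertex, time, height and distance are comparable.

**Lemma 3 (Terminating Vertices).** *For each pushdown graph $G$ there is an integer $K\ge\lambda$ such that the following hold for every terminating $x$ and all $y,z,v\in T(x)$.*

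1. *No path starting in $T(x)$ rises by $\lambda$ or more. The length $\ell$ of any path from $x$ to $y$ satisfies $|x|-|y|\le\ell\le K(|x|-|y|+K)$.*
2. *If $|z|\le|y|$, then $y$ and $z$ are joined by a walk of length at most $K(|y|-|z|+1)$ whose heights lie between $|z|-K$ and $|y|+K$.*
3. *If $|z|\le|v|\le|y|-K$, then every walk from $y$ to $z$ passes within distance $K$ of $v$.*

*Proof.* All bounds obtained below depend only on $G$, so a sufficiently large $K$ serves for all three parts.

**Part 1.** The first claim follows from Lemma 1(1), and the lower bound on $\ell$ is immediate.

A path from $x$ repeats no vertex. So a segment with $f(2\lambda)$ edges contains two vertices whose heights differ by more than $2\lambda$. The earlier one must be the higher, and the parts of the segment before and after them each rise by less than $\lambda$. The segment therefore ends lower than it starts. Cutting the path into such segments and a remainder gives
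$$|x|-|y|\ge\lfloor\ell/f(2\lambda)\rfloor-\lambda .$$

**Part 2.** For $h\le|x|$, let $F_h$ be the set of vertices of height $h$ that are joined to $x$ by a walk never going below $h$. They all have the same tail and are connected within its cone. There are finitely many heads and cone types, so any two members of $F_h$ are at distance at most some constant $c$.

If $F_h$ is nonempty and $h<|x|$, then some member of $F_h$ is adjacent to a member of $F_{h+1}$. To find them, take the first arrival at height $h$ of a witnessing walk from $x$.

For $y\in T(x)$, fix a path from $x$ to $y$ and let $y^\circ$ be a lowest vertex on it. By Part 1,
$$y^\circ\in F_{|y^\circ|}\qquad\text{and}\qquad|y|-\lambda<|y^\circ|\le|y|.\tag{1}$$
From $y^\circ$ to $y$ the path has heights in $[\,|y^\circ|,|y^\circ|+\lambda)$, so this part has fewer than $f(\lambda)$ edges.

Now walk from $y$ to $y^\circ$, through the successive sets $F_h$ to $z^\circ$, and on to $z$. This takes at most $2f(\lambda)+(c+1)(|y|-|z|+\lambda+1)$ steps. All heights lie between $|z|-\lambda-c$ and $|y|+\lambda+c$.

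**Part 3.** By (1), the path from $x$ to $y$ stays above height $|v|$. So the first vertex of height $|v|$ on the given walk belongs to $F_{|v|}$. Going from $v$ to $v^\circ$ and then through the sets $F_h$, we reach this vertex in at most $f(\lambda)+(c+1)(\lambda+1)$ steps. ∎

## 6 Correctness

Fix a pushdown graph $G$ with constants $\lambda$ and $K$.

**Lemma 4 (Soundness).** *There is an $N$, depending only on $G$, such that the graph of every $N$-certificate is isomorphic to a dag displayed by $G$.*

*Proof.* For a source $x=(q,\alpha)$ and $y\in T(x)$, the *base* of $y$ is the longest common suffix of $\alpha$ and the tail of $y$. The tail of $y^\circ$ is a common suffix, so (1) gives
$$|y|-\lambda<|\mathrm{base}(y)|\le|y|.\tag{2}$$

For each head $q$, consider the following properties of a triple $(\alpha,I,J)$. Each includes the requirement that $x=(q,\alpha)$ be a source.

* **(a)** $I$ is the set of bases of the markers in $T(x)$.
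* **(b)** Some vertex of $T(x)$ with base in $I$ satisfies $m_0$. We take the same property for $m_1$.
* **(c)** Some marker of $T(x)$ with base in $I$ has a path to a marker with base in $J$.

These finitely many properties are MSO-definable in the tree $\Sigma^*$. By (R2), a single morphism $\zeta$ to a finite monoid recognises all their sets of codes. By Ramsey's theorem there is an $R$ such that every unflagged word of length $R$ has a nonempty factor whose image under $\zeta$ is idempotent. Put
$$N=K(K+\lambda+R+1),$$
and let $(x,S)$ be an $N$-certificate with $x=(q,\alpha)$.

**Ordering the groups.** By (C2) and Lemma 3(2), markers in different groups differ in height by more than $K+\lambda+R$.

Suppose that $y,z$ lie in one group and $v$ in another, with $|z|\le|v|\le|y|$. Then $|v|\le|y|-K$. By Lemma 3(3), a walk from $y$ to $z$ inside $S$ passes within distance $K$ of $v$, contradicting (C2).

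So the groups occupy disjoint intervals of heights. Number them $B_1,\dots,B_d$ from the top down. By Lemma 3(1), no path leads from $B_j$ to $B_i$ when $i<j$. With this numbering, the graph of the certificate is a dag $A$.

**Stretching the gaps.** Let $I_i$ be the set of bases of members of $B_i$. By (2), every word in $I_i$ is more than $R$ letters longer than every word in $I_{i+1}$. In particular the $I_i$ are disjoint, and $B_i$ consists of exactly the markers of $T(x)$ with base in $I_i$.

Moreover, at least $R$ letters of $\alpha$ lie strictly between the positions flagged for $I_i$ and those flagged for $I_{i+1}$. Among them choose a nonempty factor $\beta_i$ with idempotent image.

Given $t_1,\dots,t_{d-1}\ge1$, replace each $\beta_i$ by $\beta_i^{t_i}$. Call the resulting word $\alpha'$, and put $x'=(q,\alpha')$. The flags move with their letters and define sets $I'_i$ of suffixes of $\alpha'$. If $I$ and $J$ are unions of some of the $I_i$, the replacement does not change the image of the code of $(\alpha,I,J)$ under $\zeta$. Hence it preserves (a), (b) and (c).

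By (a), $x'$ is a source, and the markers of $T(x')$ fall into nonempty sets $B'_i$ with bases in $I'_i$. By (b), no $B'_i$ exhibits both $m_0$ and $m_1$. By (c), a path leads from $B'_i$ to $B'_j$ iff one leads from $B_i$ to $B_j$.

**Separating the time scales.** Let $D_i$ be the set of lengths of paths from $x'$ to $B'_i$. For a marker $y\in T(x')$, let $e(y)$ be the number of letters of $\alpha'$ to the left of its base. By (2) and Lemma 3(1), every path from $x'$ to $y$ has length between $e(y)-\lambda$ and $K(e(y)+K)$.

On $B'_i$ the function $e$ is bounded in terms of $\alpha$ and $t_1,\dots,t_{i-1}$. On $B'_{i+1}$ it is at least $t_i$. So for any $N'\ge1$ we can choose $t_1,t_2,\dots$ in turn to obtain
$$\min D_{i+1}>N'(1+\max D_i)\qquad\text{for all }i<d.$$
The $D_i$ are then disjoint, so a path from $x'$ to a marker ends in $B'_i$ iff its length lies in $D_i$. Conditions (D2) and (D3) now follow from the previous step. Thus $x'$ $N'$-displays $A$. Since $N'$ was arbitrary, $G$ displays $A$. ∎

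**Lemma 5 (Completeness).** *If $G$ displays $A$, then for every $N\ge1$ it has an $N$-certificate whose graph is isomorphic to $A$.*

*Proof.* Put $N'=K(N+3K+1)$, and take a source $x$ that $N'$-displays $A$ with sets $D_1,\dots,D_d$. Let $B_i$ be the set of markers reached from $x$ by a path with length in $D_i$.

Suppose that $i<j$, and that $y\in B_i$ and $z\in B_j$ are reached in $\ell\in D_i$ and $\ell'\in D_j$ steps. By Lemma 3(1) and (D1),
$$|y|-|z|\ \ge\ \frac{\ell'}K-K-\ell\ >\ \frac{N'}K-K\ =\ N+2K+1 .$$
In particular, the $B_i$ are disjoint.

Join the members of $B_i$ to each other by the walks of Lemma 3(2), obtaining a connected set $S_i\supseteq B_i$. Vertices of different $S_i$ differ in height by more than $N+1$. Hence the $S_i$ are the components of $S=\bigcup_iS_i$, the groups are the $B_i$, and (C2) holds. Condition (C1) follows from (D2).

If $(i,j)\in E$, then (D3) gives a path from $B_i$ to $B_j$. Conversely, take a path from $y\in B_i$ to $z\in B_j$ with $i\ne j$. Prefix it with a path from $x$ to $y$ whose length is in $D_i$. As the groups are disjoint, the total length lies in $D_j$. So $i<j$, and $(i,j)\in E$ by (D3). ∎

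*Proof of Theorem 3.* By Lemma 2, $G\models\psi^*$ iff for every $N$ there is an $N$-certificate whose graph satisfies $\psi$. By Lemmas 4 and 5, this holds iff $G$ displays a model of $\psi$. ∎

## 7 Complexity

It remains to show that pushdown systems display enough dags. For $w\in\{0,1\}^n$ with $n\ge3$, let $A_{w,d}$ be the dag on $\{1,\dots,d\}$ with the following edges, whenever both endpoints exist: all $(i,i+1)$, all $(i,i+n)$, and those $(i,i+2)$ with $i\le n$ and $w_i=1$.

**Lemma 6 (Realisation).** *The following hold for both full and reachable graphs.*

1. *For every dag $A$, some pushdown system displays $A$ and no other dag.*
2. *Given $w$, one can build in polynomial time a system that displays exactly the dags $A_{w,d}$ with $d\ge1$.*

*Proof.* The system first pushes an arbitrary word of $(a^*b)^d$ in case (1), or of $(a^*b)^+$ in case (2). It then enters the only state labelled $s$, to which it never returns. From there every step pops one letter, until $\bot$ is exposed and the run stops.

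On popping the $i$th $b$, the system may enter a state labelled $m_{i\bmod2}$ for one step. It may do so at most twice in a run. If it has done so at the $i$th $b$, it may do so again at the $j$th exactly when $(i,j)$ is an edge.

In case (1), the control state counts the $b$s and remembers $i$. In case (2), it stores the parity of the count and counts up to $n+1$, restarting at the first marker. There it also records whether $i\le n$ and $w_i=1$. This takes polynomially many states.

The lengths of paths from a source to markers are the positions of the $b$s in its stack. Consecutive positions carry different marker propositions. So (D1) and (D2) force each $D_i$ to be the singleton containing the $i$th position, and only the intended dags can be displayed. Each of them is $N$-displayed when the blocks of $a$s grow fast enough. ∎

**Theorem 4.** *The following hold over both full and reachable graphs.*

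1. *Satisfiability of the invariant sentences $\psi^*$ is undecidable.*
2. *For every $k\ge1$ there is a fixed invariant sentence $\psi_k^*$ such that deciding whether a given pushdown system satisfies it is $k$-EXPSPACE-hard.*

*Proof.* By Theorem 3 and Lemma 6(1), $\psi^*$ is satisfiable iff some dag satisfies $\psi$. This is undecidable by Trakhtenbrot's theorem [17], since a finite graph can be encoded by its vertex–edge incidence dag.

For (2) we use Stockmeyer's nested counters [14], much as they are used on grids in [11]. Put $n_0=n$ and $n_{r+1}=n_r2^{n_r}$. We construct MSO formulas $\delta_r(i,j)$, independent of $w$ and $d$, that express $j=i+n_r$ in $A_{w,d}$.

The order on $\{1,\dots,d\}$ is the transitive closure of $E$, so the order and its successor are definable. Let $\delta_0(i,j)$ be $E(i,j)\wedge j>i+2$. The formula $\delta_{r+1}(i,j)$ says that $j$ is reached from $i$ by one or more $\delta_r$-steps, which cut $[i,j)$ into blocks of length $n_r$. It further asserts the existence of a set of positions which, read as bits, satisfies three conditions:

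* the first block is zero;
* each later block is the binary successor of the previous one;
* the last block, and no other, consists of ones.

Corresponding bits of consecutive blocks are compared using $\delta_r$.

By padding, there is a one-tape Turing machine that accepts a $k$-EXPSPACE-hard binary language and uses fewer than $n_k$ cells on inputs of length $n\ge3$. Let $\psi_k$ say that an initial segment, cut into blocks by $\delta_k$, can be labelled with an accepting run of this machine on $w$. Successive configurations are compared using $\delta_k$. The input occupies the positions before the $\delta_0$-successor of $1$, and its $i$th bit is $1$ iff $E(i,i+2)$. These edges are all available, since the existence of a block forces $d\ge n+2$.

Some $A_{w,d}$ satisfies $\psi_k$ iff the machine accepts $w$. Theorem 3 and Lemma 6(2) complete the reduction. ∎

**Corollary 1.** *The following hold over both full and reachable graphs.*

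1. *There is no computable translation of the invariant MSO sentences into equivalent formulas of a logic whose satisfiability over these graphs is decidable.*
2. *Fix $k$. If each formula of a logic can be checked on pushdown systems in $k$-EXPTIME, then some invariant MSO sentence is not expressible in that logic.*
3. *Some invariant MSO sentence is not expressible in $\overline{\mathsf L}_\mu$.*

*Proof.* Part (1) follows from Theorem 4(1). For (2), apply the time hierarchy theorem to $\psi^*_{k+1}$.

For (3), each formula of $\overline{\mathsf L}_\mu$ can be checked on full graphs in exponential time [6]. For reachable graphs, add a proposition for the reachable set and relativise the modalities to it. Even after determinising the automaton for this set, the check takes at most doubly exponential time. So (2) applies. ∎

A sentence invariant under bisimulation is also invariant under two-way bisimulation. So part (3) also refutes the two-way analogue of the Janin–Walukiewicz theorem over pushdown graphs.

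## 8 Conclusion and Future Work

Whether backwards modalities reveal more of a pushdown system's forward behaviour depends on whether they see unreachable configurations. In either case they fall far short of bisimulation-invariant MSO, which can reason about arbitrary finite dags encoded in that behaviour.

We have not characterised the invariant fragment of $\overline{\mathsf L}_\mu$ over reachable graphs. Theorem 2 suggests looking for an extension of $\mathsf L_\mu$ by boundedness conditions. We also leave open whether invariant MSO over pushdown graphs has an effective syntax, which Corollary 1 constrains but does not exclude.
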